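# Covering All Initial Distributions of a Constrained Markov Decision Process with Few Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal policy of a constrained Markov decision process (CMDP) depends on the initial distribution. We determine how many policies must be stored so that, for every strictly feasible initial distribution, one of them is feasible and $\epsilon$-optimal. With $K$ constraints and a fixed feasibility margin, the worst-case answer is $\Theta(\epsilon^{-2K})$, regardless of the numbers of states and actions and of the discount factor $\gamma$. For stationary policies it is $(\sqrt H/\epsilon^{2})^{K}$ up to a factor $O(\log^K 2H)$, where $H=1/(1-\gamma)$. The main tool is a family of stationary policies that is near-optimal from every state and changes slowly with the weights placed on the objectives. Its loss grows as $\log H$, and we prove that this rate is optimal.

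## I. Introduction

A constrained Markov decision process (CMDP) asks for the largest expected reward subject to lower bounds on $K$ expected utilities [1]. Without constraints, one stationary policy is optimal from all initial distributions [2], so planning can be finished before the operating conditions are known. With constraints this property fails, and a change of the initial distribution may call for a new policy.

Tercan and Ozay [3] study when a policy can be kept. They bound the optimal value at a new initial distribution using the solution at a nominal one. From these bounds they obtain inner approximations of the *regret set* of a policy, that is, the initial distributions at which it is feasible and $\epsilon$-optimal. This leads to a global question: how many regret sets does it take to cover all initial distributions? A small cover would eliminate re-solving altogether. However, the simplex to be covered has dimension $|\mathcal S|-1$, and a direct discretization is exponential in the number of states.

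Small sets of policies have been studied for other kinds of variation. At one fixed initial distribution, $O(\epsilon^{-K})$ policies approximate the Pareto front of $K+1$ bounded objectives [4], [5]. Policy portfolios have been proposed for families of welfare functions [6] and for uncertain models [7], [8]. Gan and Mandal [9] separate stationary from history-dependent policies when constraints are imposed after every history. The closest result to our upper bounds is due to Cummings et al. [10]. They coordinate $n$ agents in a separable convex program with $K$ coupling constraints by regularizing it and broadcasting rounded dual prices, using $O(K\log(nK/\epsilon))$ bits. Initial states can be viewed as such agents. A stationary policy, however, must act identically on all trajectories that reach the same state, and this couples the agents in a way that their model does not capture.

In this paper, we answer the covering question. For fixed $K$ and a fixed feasibility margin, the worst-case size of the smallest cover satisfies
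$$
N_{\rm any}=\Theta\big(\epsilon^{-2K}\big),\qquad 
\Omega\Big(\frac{H^{K/2}}{\epsilon^{2K}}\Big)\le N_{\rm stat}\le O\Big(\frac{H^{K/2}\log^K 2H}{\epsilon^{2K}}\Big),
$$
for arbitrary and for stationary policies, respectively (Theorem 4). No bound depends on the size of the state or action space. Stationarity costs nothing at a single initial distribution, but it costs a factor of about $H^{K/2}$ when policies must be reused. Remembering one of $K+1$ values, drawn at time zero, removes this cost. To our knowledge, neither the exponent $2K$ nor the horizon dependence was known.

## II. Preliminaries

### A. Constrained Markov Decision Process

A CMDP has finite state and action sets $\mathcal S,\mathcal A$, a transition kernel $\mathcal P$, a discount factor $\gamma\in[0,1)$, thresholds $\tau\in\mathbb R^K$, and payoffs
$$f=(r,c_1,\dots,c_K):\mathcal S\times\mathcal A\to[-1,1]^{K+1}.$$
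Let $H=1/(1-\gamma)$. A *policy* may use randomization and the whole history. It is *stationary* if it is given by action probabilities $\pi(a|s)$. We use normalized values
$$
V^\pi(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^t f(S_t,A_t),\qquad V^\pi(\beta)=\sum_s\beta(s)V^\pi(s),
$$
with components $V_r^\pi\in[-1,1]$ and $V_c^\pi\in[-1,1]^K$. Here $\beta$ belongs to the simplex $\Delta_{\mathcal S}$, and vector inequalities are componentwise. The optimal value is
$$V^*(\beta)=\max\{V_r^\pi(\beta):V_c^\pi(\beta)\ge\tau\}.$$

**Definition 1** ([3]). A policy $\pi$ has *$(0,\epsilon)$-regret* at $\beta$ if $V_c^\pi(\beta)\ge\tau$ and $V_r^\pi(\beta)\ge V^*(\beta)-\epsilon$.

Our upper bounds establish a stronger property that does not involve $\tau$.

**Definition 2.** A *library* is a finite set $\mathcal L$ of policies. It is *$\epsilon$-universal* if, for every $\beta\in\Delta_{\mathcal S}$ and every policy $\sigma$, some $\pi\in\mathcal L$ satisfies $V^\pi(\beta)\ge V^\sigma(\beta)-\epsilon\mathbf 1$.

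### B. Occupation Measures and Weighted Objectives

For $\nu\in\mathbb R^{\mathcal S}_{\ge0}$, the occupation measure of $\pi$ is
$$\rho^\pi_\nu(s,a)=\sum_{s_0}\nu(s_0)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi_{s_0}(S_t=s,A_t=a).$$
It is linear in $\nu$ and solves the flow equation
$$
\sum_a\rho(s',a)-\gamma\sum_{s,a}\rho(s,a)\mathcal P(s'|s,a)=\nu(s'),\qquad s'\in\mathcal S. \tag{1}
$$
Conversely, if $\rho\ge0$ solves (1) and $\nu>0$, then $\rho=\rho^\pi_\nu$ for the stationary policy $\pi(a|s)=\rho(s,a)/\sum_{a'}\rho(s,a')$ [1].

Let $\Theta\subset\mathbb R^{K+1}$ be the probability simplex, and let $\|\cdot\|$ denote the $\ell_1$ norm. For $\theta\in\Theta$, put $W_\theta(s)=\max_\pi\theta^\top V^\pi(s)$. A deterministic stationary policy $\pi^*_\theta$ attains this maximum at every state [2]. Define the *loss* and the *Bellman gap* by
$$
R^\pi_\theta(s)=W_\theta(s)-\theta^\top V^\pi(s),
$$
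$$
g_\theta(s,a)=W_\theta(s)-(1-\gamma)\theta^\top f(s,a)-\gamma\sum_{s'}\mathcal P(s'|s,a)W_\theta(s').
$$
Both are nonnegative. Telescoping and the bound $\|V^\pi(s)\|_\infty\le1$ give, respectively,
$$
R_\theta^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^tg_\theta(S_t,A_t),\qquad |R^\pi_\theta(s)-R^\pi_{\theta'}(s)|\le2\|\theta-\theta'\|. \tag{2}
$$

### C. Nets and Fixed Points

An *$h$-net* of $X\subseteq\Theta$ is a maximal subset whose pairwise distances exceed $h$. Every point of $X$ is within $h$ of the net. Comparing $K$-dimensional volumes shows that a ball of radius $t$ centered in $\Theta$ contains at most $(1+2t/h)^K$ net points.

We use the following classical consequence of Brouwer's theorem (see [11]).

**Lemma 1.** Let $X=X_1\times\dots\times X_m$, where $X_j$ is the probability simplex in $\mathbb R^{n_j}$, and let $F_j:X\to\mathbb R^{n_j}$ be continuous. Then some $x\in X$ satisfies $\max_iF_j(x)_i=x_j^\top F_j(x)$ for all $j$.

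*Proof.* Take a fixed point $x$ of $x\mapsto\operatorname{Proj}_X(x+F(x))$. It satisfies $(x'-x)^\top F(x)\le0$ for all $x'\in X$. Choose $x'$ by replacing $x_j$ with a vertex of $X_j$. ∎

## III. Obtaining Bounds on the Library Size

We first reduce the problem to finding policies whose values vary slowly with $\theta$. We then give two constructions of such policies.

### A. Bound from a Lipschitz Family

Call $(\pi_\theta)_{\theta\in\Theta}$ an *$(\eta,L)$-family* if, for all $s,\theta,\theta'$,
$$
R_\theta^{\pi_\theta}(s)\le\eta,\qquad \|V^{\pi_\theta}(s)-V^{\pi_{\theta'}}(s)\|_\infty\le L\|\theta-\theta'\|.
$$

**Proposition 1.** Every $(\eta,L)$-family contains a $2\eta$-universal library of size at most $(1+4L/\eta)^K$.

*Proof.* Keep the policies indexed by an $(\eta/L)$-net of $\Theta$. Since $\Theta$ has diameter $2$, the size bound holds.

Fix $\beta$ and $\sigma$, and set $F(\theta)=V^\sigma(\beta)-V^{\pi_\theta}(\beta)$. This map is continuous, and
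$$\theta^\top F(\theta)\le\sum_s\beta(s)R_\theta^{\pi_\theta}(s)\le\eta.$$
By Lemma 1, some $\theta$ has $F(\theta)\le\eta\mathbf 1$. Moving to the nearest net point changes each component by at most $\eta$. ∎

### B. Bound from Rounding the Weights

If policies may remember an initial random draw, a Lipschitz family is easy to find. The following result is a version of the price-broadcasting idea of [10], with randomized rounding in place of regularization.

**Theorem 1.** For $\epsilon\in(0,1]$, every CMDP has an $\epsilon$-universal library of size at most $(145K^2/\epsilon^2)^K$. Each member draws one of at most $K+1$ deterministic stationary policies at time zero and follows it forever.

*Proof.* Let $m=\lceil8K/\epsilon\rceil$, and let $U$ be uniform on $[0,1)$. Given $\theta=(\theta_0,\dots,\theta_K)$, replace each partial sum $t_i=\theta_0+\dots+\theta_{i-1}$, $1\le i\le K$, by $\lfloor mt_i+U\rfloor/m$. The rounded numbers are the partial sums of a vector $\hat\theta\in\Theta$ with $\|\hat\theta-\theta\|\le2K/m$. Each of them jumps at most once as $U$ increases, so $\hat\theta$ takes at most $K+1$ values.

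Let $\pi_\theta$ draw $U$ and follow $\pi^*_{\hat\theta}$. By (2), its loss is at most $4K/m\le\epsilon/2$. Using the same $U$ for $\theta$ and $\theta'$ gives $\mathbb P(\hat\theta\ne\hat\theta')\le Km\|\theta-\theta'\|$. We therefore have an $(\epsilon/2,2Km)$-family. Apply Proposition 1 with $m\le9K/\epsilon$. ∎

### C. Bound from Mixing Occupation Measures

A mixture of policies can be converted into a stationary policy through (1). The conversion depends on the initial distribution, though, and it preserves values only at that distribution. We show that the initial distributions can be chosen so that the converted policies are near-optimal from *every* state.

**Definition 3.** A family of stationary policies is *$w$-smooth* if
$$\pi_{\theta'}(a|s)\le e^{2\|\theta-\theta'\|/w}\,\pi_\theta(a|s)\quad\text{for all }s,a,\theta,\theta'.$$

**Theorem 2.** There is a constant $C_K\ge1$, depending only on $K$, with the following property. For every CMDP and $w\in(0,1]$, there is a $w$-smooth family such that
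$$
R_\theta^{\pi_\theta}(s)\le C_K\,w\log(2H)\qquad\text{for all }\theta\in\Theta,\ s\in\mathcal S.
$$

The proof uses an exponential inequality related to the bounds of Khas'minskii [12] and Garsia [13]. Its hypothesis compares the cost incurred at each state with the mass that starts there.

**Lemma 2.** Let $P$ be a stochastic matrix on $\mathcal S$, let $\nu,h\in\mathbb R^{\mathcal S}_{\ge0}$, and let $M>0$. Put $d^\top=\nu^\top(I-\gamma P)^{-1}$ and $u=(I-\gamma P)^{-1}h$. If $d(s)h(s)\le M\nu(s)$ for all $s$, then
$$
\sum_s\nu(s)\,e^{u(s)/2M}\le2\|\nu\|.
$$

*Proof.* The function $\chi(t)=e^{t/2M}-1$ is convex and vanishes at zero. Since $u=h+\gamma Pu$, the tangent inequality and Jensen's inequality give, state by state,
$$
\chi(u)\le\chi(\gamma Pu)+h\chi'(u)\le\gamma P\chi(u)+h\chi'(u).
$$
Multiplying by $d^\top$ yields
$$\nu^\top\chi(u)\le\sum_sd(s)h(s)\chi'(u(s))\le\tfrac12\sum_s\nu(s)e^{u(s)/2M}.$$
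Rearranging proves the claim. ∎

*Proof of Theorem 2.* Let $Z$ be a $w$-net of $\Theta$. We use the weights $k_\theta(z)=e^{-\|\theta-z\|/w}$, familiar from the exponential mechanism [14]. Grouping net points by distance shows that, for every $\theta$,
$$
\sum_{z\in Z}k_\theta(z)\Big(1+\frac{\|\theta-z\|}{w}\Big)\le Q:=\sum_{j\ge1}(2j+1)^K(j+1)e^{1-j}. \tag{3}
$$
Write $\rho^z_\nu$ for the occupation measure of $\pi^*_z$ from $\nu$, and $\upsilon$ for the uniform distribution on $\mathcal S$. The construction has a parameter $x=(x_y)_{y\in Z}\in(\Delta_{\mathcal S})^Z$, which is chosen in Step 4.

*Step 1: initial measures that dominate their own cost.* For a collection $b=(b_z)_{z\in Z}$ of nonnegative vectors on $\mathcal S$, define
$$
(Gb)_y(s)=\frac1{4Qw}\sum_{z\in Z}k_y(z)\sum_a\rho^z_{b_z}(s,a)\,g_y(s,a).
$$
The map $G$ is linear with nonnegative coefficients. By (2),
$$\sum_{s,a}\rho^z_{b_z}(s,a)g_y(s,a)=b_z^\top R_y^{\pi_z^*}\le2\|y-z\|\,\|b_z\|.$$
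Together with (3), this gives $\max_y\|(Gb)_y\|\le\frac12\max_z\|b_z\|$. Hence the series $b=\sum_{j\ge0}G^j\big((x_y+\upsilon)_{y\in Z}\big)$ converges. Its sum is continuous in $x$ and satisfies
$$
b_y=x_y+\upsilon+(Gb)_y,\qquad \|b_y\|\le4. \tag{4}
$$

*Step 2: the policies.* Set
$$
\rho_\theta=\sum_zk_\theta(z)\rho^z_{b_z},\qquad \nu_\theta=\sum_zk_\theta(z)b_z,\qquad \pi_\theta(a|s)=\frac{\rho_\theta(s,a)}{\sum_{a'}\rho_\theta(s,a')}.
$$
We have $\nu_\theta>0$, and the pair $(\rho_\theta,\nu_\theta)$ solves (1). Thus $\rho_\theta$ is the occupation measure of $\pi_\theta$ from $\nu_\theta$. Replacing $\theta$ by $\theta'$ changes each weight by a factor of at most $e^{\|\theta-\theta'\|/w}$ in either direction, so the family is $w$-smooth.

*Step 3: an exponential moment of the loss.* Fix $y\in Z$ and $\theta$ with $\|\theta-y\|\le w$. Then $k_\theta(z)\le e\,k_y(z)$ for all $z$, and $b_y\le e\,\nu_\theta$. By (4),
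$$
\sum_a\rho_\theta(s,a)g_y(s,a)\le4eQw\,(Gb)_y(s)\le4eQw\,b_y(s)\le M\nu_\theta(s),
$$
where $M=4e^2Qw$.

Apply Lemma 2 with the transition matrix of $\pi_\theta$, with $\nu=\nu_\theta$, and with $h(s)=\sum_a\pi_\theta(a|s)g_y(s,a)$. By (2), the resulting $u$ is $R_y^{\pi_\theta}$. Since $\|\nu_\theta\|\le4Q$ and $x_y+\upsilon\le e\,\nu_\theta$, we obtain
$$
\sum_s\big(x_y(s)+\upsilon(s)\big)\exp\big(R_y^{\pi_\theta}(s)/2M\big)\le8eQ. \tag{5}
$$
This holds for every choice of $x$.

*Step 4: from averages to all states.* Let $N_y$ be a $w/(4H)$-net of $\{\theta\in\Theta:\|\theta-y\|\le w\}$. It has at most $(9H)^K$ points. Define
$$
F_y(x)(s)=\sum_{\theta\in N_y}\exp\big(R_y^{\pi_\theta}(s)/2M\big),
$$
where $\pi_\theta$ is built from $x$. These functions are continuous in $x$, and (5) gives $x_y^\top F_y(x)\le8eQ(9H)^K$. Choose $x$ by Lemma 1. Then every coordinate of every $F_y(x)$ obeys the same bound, so
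$$
R_y^{\pi_\theta}(s)\le\bar u:=2M\log\big(8eQ(9H)^K\big)\qquad\text{for all }y\in Z,\ \theta\in N_y,\ s\in\mathcal S.
$$

*Step 5: weights outside the nets.* Given $\theta'\in\Theta$, choose $y\in Z$ within $w$ of $\theta'$, and then $\theta\in N_y$ within $w/(4H)$ of $\theta'$. Smoothness gives $\pi_{\theta'}\le(1+1/H)\pi_\theta$.

Let $h,P,u$ be as in Step 3. Let $h',P',u'$ be the corresponding objects for $\pi_{\theta'}$, with the same $y$. Since $g_y\ge0$ and $u\ge0$,
$$
h'+\gamma P'u\le(1+1/H)(h+\gamma Pu)=u+u/H.
$$
Thus $h'\le(I-\gamma P')u+(\bar u/H)\mathbf 1$. The matrix $(I-\gamma P')^{-1}$ is nonnegative with row sums $H$, and applying it gives $u'\le2\bar u\mathbf 1$. Finally, (2) yields
$$R_{\theta'}^{\pi_{\theta'}}(s)\le2\bar u+2w\le C_Kw\log(2H).\qquad∎$$

The next lemma converts smoothness of action probabilities into smoothness of values at a cost of $\sqrt H$.

**Lemma 3.** Every $w$-smooth family satisfies
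$$\|V^{\pi_\theta}(s)-V^{\pi_{\theta'}}(s)\|_\infty\le\frac{2\sqrt H}{w}\|\theta-\theta'\|.$$

*Proof.* Put $\xi=2\|\theta-\theta'\|/w$. At any state, draw $a\sim\pi_\theta(\cdot|s)$ and let $X=\log(\pi_{\theta'}(a|s)/\pi_\theta(a|s))$. Then $X\in[-\xi,\xi]$, and Hoeffding's lemma gives $1=\mathbb Ee^X\le e^{\mathbb EX+\xi^2/2}$. Hence the relative entropy of the two action distributions is at most $\xi^2/2$.

Let $T$ be independent of the process, with $\mathbb P(T=t)=(1-\gamma)\gamma^t$. Then $V^\pi(s)=\mathbb E^\pi_sf(S_T,A_T)$ and $\mathbb E[T+1]=H$. By the chain rule, the two laws of $(T,S_0,A_0,\dots,S_T,A_T)$ have relative entropy at most $H\xi^2/2$. Pinsker's inequality bounds the difference of values by $\xi\sqrt H$. ∎

**Theorem 3.** For $\epsilon\in(0,1]$, every CMDP has an $\epsilon$-universal library of stationary policies of size
$$
O_K\Big(\big(\sqrt H\log(2H)/\epsilon^2\big)^K\Big).
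$$

*Proof.* Use Theorem 2 with $w=\epsilon/(2C_K\log2H)$. By Lemma 3, the result is an $(\epsilon/2,\,2\sqrt H/w)$-family. Apply Proposition 1. ∎

**Remark 1.** The only nonconstructive step in building this library is Step 4. It can be skipped by taking $x_y=\upsilon$, because (5) alone gives $R_y^{\pi_\theta}(s)\le2M\log(8eQ|\mathcal S|)$. Theorems 2 and 3 then hold with $\log(2|\mathcal S|)$ in place of $\log(2H)$. This version requires $O_K((\log(2|\mathcal S|)/\epsilon)^K)$ unconstrained MDP solutions and the solution of one linear system, (4).

### D. Comparison of Bounds

Table I collects the three constructions. None of them solves a constrained problem or uses the thresholds.

| Method | Policies | Size, for fixed $K$ | Explicit |
|---|---|---|---|
| Rounding | $K+1$ memory states | $\epsilon^{-2K}$ | Yes |
| Mixing, uniform $x$ | Stationary | $(\sqrt H\log(2\lvert\mathcal S\rvert)/\epsilon^2)^K$ | Yes |
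| Mixing, fixed-point $x$ | Stationary | $(\sqrt H\log(2H)/\epsilon^2)^K$ | No |

*Table I. Upper bounds on the size of an $\epsilon$-universal library.*

The usual way to obtain smooth stationary policies is entropy regularization [15]. At temperature $\eta$, the soft action values are $H$-Lipschitz in $\theta$. The resulting family is $(\eta/H)$-smooth, and its standard loss bound is $\eta\log|\mathcal A|$. In our notation this is $wH\log|\mathcal A|$. Theorem 2 replaces $H\log|\mathcal A|$ by $O_K(\log2H)$, and Section V-C shows that the dependence on $H$ cannot be improved further.

## IV. Applications to the Regret Covering Problem

For $\zeta\in(0,1]$, let
$$
B_\zeta=\{\beta\in\Delta_{\mathcal S}:V_c^\sigma(\beta)\ge\tau+\zeta\mathbf 1\text{ for some policy }\sigma\}.
$$

**Problem 1.** Find a smallest library that *covers* $B_\zeta$, meaning that at each $\beta\in B_\zeta$ some member has $(0,\epsilon)$-regret.

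**Proposition 2.** For $\epsilon\in(0,1]$, every $(\epsilon\zeta/3)$-universal library covers $B_\zeta$, for every threshold vector $\tau$.

*Proof.* Fix $\beta\in B_\zeta$. Let $\sigma$ follow a policy with margin $\zeta$ with probability $\epsilon/3$, and an optimal policy otherwise. Then $V_c^\sigma(\beta)\ge\tau+(\epsilon\zeta/3)\mathbf 1$ and $V_r^\sigma(\beta)\ge V^*(\beta)-2\epsilon/3$. The member supplied by Definition 2 has $(0,\epsilon)$-regret. ∎

Once the vectors $V^\pi(s)$ are stored, a new initial distribution costs $K+1$ inner products per member. The best feasible member is then guaranteed to be $\epsilon$-optimal.

Let $N_{\rm any}$ be the supremum of the optimal size in Problem 1 over all CMDPs with $K$ constraints and discount factor $\gamma$. Define $N_{\rm stat}$ in the same way for libraries of stationary policies.

**Theorem 4.** Fix $K\ge1$ and $0<\zeta\le1/(3K)$. There are constants $c,C>0$, depending only on $K$ and $\zeta$, such that for all $\gamma\in[0,1)$ and $0<\epsilon\le2^{-12}/K$,
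$$
c\,\epsilon^{-2K}\le N_{\rm any}\le C\,\epsilon^{-2K},
$$
$$
c\Big(\frac{\sqrt H}{\epsilon^2}\Big)^K\le N_{\rm stat}\le C\Big(\frac{\sqrt H\log2H}{\epsilon^2}\Big)^K.
$$

*Proof.* The upper bounds follow from Theorems 1 and 3 and Proposition 2. The lower bounds follow from Theorem 5 below, since $B_{1/(3K)}\subseteq B_\zeta$. ∎

**Remark 2.** Some margin is necessary for exact feasibility. Take $c_2=-c_1$ and $\tau=0$, with two absorbing states. At the first, the action chooses $c_1=\pm1$. At the second, $c_1=1$. Each $\beta$ with mass in $[0,1/2]$ on the second state forces a different value at the first, so no finite cover exists. Without a margin, an $\epsilon$-universal library still achieves violation and suboptimality at most $\epsilon$ at every feasible $\beta$.

## V. Worst-Case Examples

All examples have actions $\pm1$ and deterministic transitions. Absorbing states loop under both actions.

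### A. A Corridor

A *corridor* has positions $0,\dots,n$, where $n=\lfloor H/4\rfloor$ and $H\ge16$. Note that $\gamma^n\ge3/4$. The ends are absorbing, and action $a$ moves an interior position $k$ to $k+a$. With $T$ the absorption time from $k$, define
$$
\phi_k=\mathbb E_k[\gamma^T;\,S_T=0],\qquad \psi_k=\mathbb E_k[\gamma^T;\,S_T=n].
$$
For every policy, $\phi_k+\psi_k\le1$.

Now consider a stationary policy that moves right at $k$ with probability $p_k=1-q_k$. A path to an end must visit all intermediate positions. By the Markov property, $\phi$ is therefore nonincreasing and $\psi$ is nondecreasing. Put
$$\alpha_k=\phi_{k-1}-\phi_k\ge0,\qquad \omega_k=\psi_k-\psi_{k-1}\ge0.$$
At interior positions, both $\phi$ and $\psi$ solve $v_k=\gamma(p_kv_{k+1}+q_kv_{k-1})$. Since $1/\gamma-1\ge1/H$,
$$
q_k\alpha_k-p_k\alpha_{k+1}\ge\phi_k/H,\qquad p_k\omega_{k+1}-q_k\omega_k\ge\psi_k/H. \tag{6}
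$$

An initial coin toss can send the process to either end from every position. A stationary policy can do so from only a few.

**Lemma 4.** Under a stationary policy, at most $4\sqrt H$ interior positions satisfy $\min(\phi_k,\psi_k)\ge1/8$.

*Proof.* By monotonicity, these positions form an interval $I$. Let $\kappa=1/(8H)$ and $l_k=\alpha_k+\omega_k$. For $k\in I$, (6) shows that $l_k,l_{k+1}>0$. Multiply the two inequalities in (6) by $\omega_k$ and $\alpha_k$, respectively, and add them:
$$
p_k(\alpha_k\omega_{k+1}-\alpha_{k+1}\omega_k)\ge\kappa l_k.
$$
It follows that
$$
\frac{\omega_{k+1}}{l_{k+1}}-\frac{\omega_k}{l_k}=\frac{\alpha_k\omega_{k+1}-\alpha_{k+1}\omega_k}{l_kl_{k+1}}\ge\frac{\kappa}{l_{k+1}}.
$$
Sum over $k\in I$. The left side telescopes to at most $1$. Since $\sum_kl_k\le2$, Cauchy–Schwarz gives $1\ge\kappa|I|^2/2$. ∎

### B. Lower Bounds on the Size of a Cover

**Theorem 5.** Let $0<\epsilon\le2^{-12}/K$ and $J=\lfloor2^{-12}/(K\epsilon)\rfloor$. For every $\gamma\in[0,1)$, there is a CMDP with $K$ constraints in which every library covering $B_{1/(3K)}$ has at least $(J^2/2)^K$ members. Every stationary such library has at least $(J^2\sqrt H/64)^K$ members.

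*Proof.* We first treat $K=1$, with $\tau=0$.

*The model.* Define prices $x_j=\frac14+2^{10}j\epsilon\in[\frac14,\frac12]$ for $j=1,\dots,J$. There are three kinds of states.

- Two absorbing states $o_\pm$ have $r=0$ and $c=\pm1$.
- For each $j$, an absorbing *dial* $d_j$ has $c=a$ and $r=-x_ja$ under action $a$.
- If $H\ge16$, there is a corridor for each $j$. Its interior payoffs are zero. Its left and right ends have $c=-1$ and $c=1$, respectively, and both have $r=-x_jc+8\epsilon$.

*The test distributions.* A test consists of an index $j$, a probe $s$, and an offset
$$\mu\in\{2^8k\epsilon:1\le k\le J\}\subset(0,1/16].$$
The probe is either $d_j$ or an interior position of corridor $j$. The associated distribution $\beta$ puts mass $1/2$ on $s$ and mass $m_i=1/(256(i-j)^2)$ on $d_i$ for each $i\ne j$. We have $\sum_im_i<1/64$, so the remaining mass can be divided between $o_\pm$ to make
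$$
\beta(o_+)-\beta(o_-)=\mu-\sum_{i\ne j}m_i\operatorname{sgn}(j-i).
$$
Writing $z_i=V_c^\pi(d_i)\in[-1,1]$, we have for every policy $\pi$
$$
V_c^\pi(\beta)=\tfrac12V_c^\pi(s)+\sum_{i\ne j}m_i\big(z_i-\operatorname{sgn}(j-i)\big)+\mu. \tag{7}
$$
Consider policies that play $\operatorname{sgn}(j-i)$ at each $d_i$, $i\neq j$. Playing $+1$ forever from the probe gives $V_c(\beta)\ge3/8$, so $\beta\in B_{3/8}$. Alternatively, toss a coin at the probe between always playing $+1$ and always playing $-1$, with bias chosen so that $V_c(s)=-2\mu$. Call this policy $\sigma$. It has $V_c^\sigma(\beta)=0$, and at a corridor probe it has $\phi+\psi\ge3/4$.

*Consequences of small regret.* Up to a term independent of the policy, $V_r^\pi(\beta)+x_jV_c^\pi(\beta)$ equals
$$
4\epsilon\sum_{i\ne j}\frac{\operatorname{sgn}(j-i)\,z_i}{|i-j|}+4\epsilon(\phi+\psi).
$$
The last term is evaluated at the probe and is absent for a dial probe.

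Suppose that $\pi$ has $(0,\epsilon)$-regret at $\beta$. Comparing it with the feasible policy $\sigma$ gives
$$
x_jV_c^\pi(\beta)+4\epsilon\sum_{i\ne j}\frac{1-\operatorname{sgn}(j-i)z_i}{|i-j|}+4\epsilon D\le\epsilon,
$$
where $D=3/4-\phi-\psi$ for a corridor probe and $D=0$ for a dial probe. The first two terms are nonnegative, and $D\ge-1/4$. Therefore
$$
0\le V_c^\pi(\beta)\le8\epsilon,\qquad \sum_{i\ne j}\frac{1-\operatorname{sgn}(j-i)z_i}{|i-j|}\le\frac12. \tag{8}
$$
For a corridor probe, we also get $\phi+\psi\ge1/2$.

*Counting.* Say that $\pi$ *serves* a test if it has $(0,\epsilon)$-regret there.

First, a policy serves tests with at most two indices $j$. Suppose it serves both $j$ and $j'\ge j+2$. Each $i$ strictly between them contributes at least $(1+z_i)/(j'-j-1)$ to the sum in (8) for $j$, and at least $(1-z_i)/(j'-j-1)$ to the sum for $j'$. The two sums would total at least $2$, contradicting (8).

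Second, for each index and probe, a policy serves at most one offset. This follows from (7) and (8), since offsets are $256\epsilon$ apart.

Third, at a served corridor probe we have $V_c^\pi(s)=\psi-\phi$, so (7) and (8) give
$$
|\psi-\phi|\le2\big(8\epsilon+\tfrac1{32}+\tfrac1{16}\big)\le\tfrac14.
$$
Hence $\min(\phi,\psi)\ge1/8$. By Lemma 4, a stationary policy serves at most $4\sqrt H$ probes in each corridor.

There are $J^2$ dial tests, and any policy serves at most two of them. This proves the first bound, and also the second when $H<16$. When $H\ge16$, there are $J^2(n-1)\ge J^2H/8$ corridor tests, and a stationary policy serves at most $8\sqrt H$ of them. This proves the second bound.

*General $K$.* Take $K$ disjoint copies of the model, each built for accuracy $K\epsilon$. In copy $k$, let $c_k$ be the utility defined above and let all other utilities vanish. Set $\tau=0$.

For any $K$-tuple of tests, the average $\beta=\frac1K\sum_k\beta^{(k)}$ belongs to $B_{3/(8K)}\subseteq B_{1/(3K)}$. The CMDP at $\beta$ separates over the copies. A feasible policy is feasible in every copy, and its suboptimality is the average of $K$ nonnegative suboptimalities. Thus a policy with $(0,\epsilon)$-regret at $\beta$ has $(0,K\epsilon)$-regret at each $\beta^{(k)}$. Both the number of tests and the bound on the number served by one policy are raised to the power $K$. ∎

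**Remark 3.** Storing exact solutions at nominal distributions of full support does not give a cover of size independent of $|\mathcal S|$. Consider a model with $\tau=0$ that consists only of dials with distinct prices in $[1/4,1/2]$. Each such solution maximizes $V_r+\lambda V_c$ from every state, for some multiplier $\lambda$. It therefore has $z_j=\pm1$ at all but at most one dial. However, $(0,\epsilon)$-regret at the point mass on $d_j$ requires $0\le z_j\le4\epsilon$. For $\epsilon<1/4$, at least $|\mathcal S|$ nominal solutions are needed.

### C. Tightness of the Loss Bound

The corridor also shows that the logarithm in Theorem 2 is necessary.

**Theorem 6.** There are absolute constants $c,H_0>0$ with the following property. For $H\ge H_0$ and $0<w\le1/\log H$, there is a CMDP with $K=1$ in which every $w$-smooth family has $R_\theta^{\pi_\theta}(s)\ge cw\log H$ for some $\theta$ and $s$.

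*Proof.* Let $\Delta=10^{-4}w\log H$. Use one corridor, with $f=0$ in the interior, $f=(\Delta+\frac12,\Delta-\frac12)$ at $0$, and $f=(\Delta-\frac12,\Delta+\frac12)$ at $n$. For $t\in[-1,1]$, let $\theta(t)=(\frac12-\Delta t,\frac12+\Delta t)$. Then
$$
\theta(t)^\top V^\pi(k)=\Delta\big[(1-t)\phi_k+(1+t)\psi_k\big],\qquad W_{\theta(t)}(k)\ge\tfrac34\Delta(1+|t|).
$$
Suppose that a $w$-smooth family has loss at most $\Delta/4$ everywhere. We derive a contradiction. All corridor quantities below refer to the policy $\pi_{\theta(t)}$.

At each interior position $y$, the loss bound forces $\phi_y>\psi_y$ at $t=-1$ and $\psi_y>\phi_y$ at $t=1$. Let $t_y$ be the smallest $t$ with $\psi_y\ge\phi_y$. At $t_y$, continuity and the loss bound give $\phi_y=\psi_y\ge1/4$. Since $\psi_y-\phi_y$ is nondecreasing in $y$, the sequence $t_y$ is nonincreasing.

We have $p_y,q_y>0$ at $t_y$, and hence at every $t$ by smoothness. The log-odds $\Lambda_k(t)=\log(p_k/q_k)$ are therefore well defined. They are Lipschitz in $t$ with constant $\Gamma=8\Delta/w$.

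Put $\kappa=1/(4H)$. Fix $1\le y\le n/2$ and a power of two $D$ with $H^{2/3}\le D<n/4$. Let $I=\{y+D,\dots,y+2D-1\}$.

At $t=t_y$, we have $\psi_k\ge1/4$ for $k\ge y$. For interior $k\ge y$, (6) then gives $\omega_{k+1}\ge\kappa$ and
$$q_k\omega_k\le p_k\omega_{k+1}-\kappa\le p_k\omega_{k+1}e^{-\kappa/\omega_{k+1}}.$$
Take logarithms, sum over $I$, and apply Cauchy–Schwarz. This yields
$$
\sum_{k\in I}\Lambda_k(t_y)\ge\log\kappa+\frac{\kappa D^2}{E_{y,D}},\qquad E_{y,D}:=(\psi_{y+2D}-\psi_{y+D})\big|_{t=t_y}\in(0,1].
$$

At $t=t_{y+2D}$, we have $\phi_k\ge1/4$ for $k\le y+2D$. Now (6) gives $\alpha_k\ge\kappa$ for $1\le k\le y+2D$, and $\Lambda_k\le\log(\alpha_k/\alpha_{k+1})$ for $k\in I$. Hence
$$\sum_{k\in I}\Lambda_k(t_{y+2D})\le\log(1/\kappa).$$

For large $H$, we have $\kappa D^2\ge4\log(1/\kappa)$. Subtracting the two estimates gives
$$
\Gamma\,(t_y-t_{y+2D})\ge\frac{\kappa D}{2E_{y,D}}.
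$$
The sum of $t_y-t_{y+2D}$ over $1\le y\le n/2$ telescopes to at most $4D$. Therefore $8\Gamma\ge\kappa\sum_y1/E_{y,D}$.

Let $m$ be the number of admissible values of $D$. For each $y$, monotonicity of $\psi$ gives $\sum_DE_{y,D}\le1$, and hence $\sum_D1/E_{y,D}\ge m^2$. Summing over $D$, we obtain $8\Gamma\ge\kappa\lfloor n/2\rfloor m$. For large $H$, we have $\kappa\lfloor n/2\rfloor\ge1/40$ and $m\ge\frac13\log H$. Thus $\Gamma\ge(\log H)/960$, which contradicts $\Gamma=8\cdot10^{-4}\log H$. ∎

## VI. Conclusion

We showed that a finite library can play the role that the uniformly optimal policy plays in an unconstrained MDP, and that its size need not depend on the numbers of states and actions. With $K$ constraints, $\Theta(\epsilon^{-2K})$ policies are necessary and sufficient in the worst case. Requiring stationarity multiplies this number by $H^{K/2}$, up to logarithmic factors. The stationary construction mixes occupation measures from suitably chosen initial measures, and it attains the optimal horizon dependence among smooth families.

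Two questions remain open. The bounds on $N_{\rm stat}$ differ by a factor of order $\log^K2H$, and Theorem 6 shows that a better loss bound for smooth families cannot close this gap. We also do not know whether the fixed point in Theorem 2 can be avoided efficiently without the $\log|\mathcal S|$ factor of Remark 1.
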